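\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Conditional Survival Probabilities of Moving Sum Algorithms with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The series approximation to the average run length of a moving sum algorithm presumes that the conditional survival probabilities $r_n$ converge. We prove that they do for Gaussian noise, for all weights and thresholds, as conjectured by Kar, Mehrotra and Varshney. For other noise they can oscillate forever. Our main result concerns filtered derivatives at zero threshold, where the limit is zero and eigenvalue methods give no rate. For all weights with $\sum c_i=0$ and $\sum ic_i\ne0$ we show that $nr_n\to|\sum ic_i|/M$, where $M$ is the Mahler measure of the weights. This holds for all uniformly log-concave noise. In geometric mean it holds for all log-concave noise, and for the standard filtered derivative this property characterizes log-concavity among positive continuous densities. The proof rests on a mixing inequality for log-concave Markov chains.
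\end{abstract}

\maketitle

\section{Introduction}
A moving sum (MOSUM) algorithm looks for a change in the mean of a data stream by comparing a weighted sum of the last $k$ observations with a threshold. Equal weights give the moving average. Differencing a smoothing filter gives a filtered derivative (FD), which is used to detect edges. The threshold is tuned to obtain a prescribed average run length (ARL). The ARL is a sum of survival probabilities $q_n$, and these are hard to compute when $n$ is large.

\cite{RH78} proposed to compute a few terms of this sum and to continue it as a geometric series. The method presumes that the ratios $r_n=q_n/q_{n-1}$ settle down. \cite{KMV09} bounded its error under that assumption, and conjectured from Gaussian computations that $r_n$ converges for MOSUM algorithms. One regime stands out in their plots. For the FD at zero threshold, $r_n$ keeps drifting downward. They could account for this when $k=2$, where $r_n=1/(n+1)$ whatever the continuous noise distribution.

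In this paper we show that this example is an instance of a general law. For every filtered derivative at zero threshold, with Gaussian or any other uniformly log-concave noise,
\begin{align}
r_n\sim\frac{\Lambda}{n},\qquad
\Lambda=\frac{|\sum_i ic_i|}{M},\qquad
M=\exp\int_0^1\log\Big|\sum_jc_je^{2\pi\mathrm{i}jt}\Big|\,dt. \label{law}
\end{align}
The constant depends on the weights $c_i$ alone. It equals $k^2/4$ for the standard FD of span $k$. We also prove the convergence conjecture for all weights and thresholds under the same assumption on the noise, and show that it fails for general noise.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} proves \eqref{law}, first in geometric mean and then term by term. Section~\ref{sec:conv} treats the remaining weights and thresholds and gives the counterexample. Section~\ref{sec:arl} applies the results to the ARL, and Section~\ref{sec:conc} lists what remains open.

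\section{Notations}\label{sec:not}
Let $X_i$, $i\in\mathbb Z$, be i.i.d. Let $k\ge2$, and let $c_0,\dots,c_{k-1}$ be real weights with $c_0c_{k-1}\ne0$. The test statistic is $Y_m=\sum_ic_iX_{m-i}$ and the threshold is $h$. We put
\begin{align*}
q_n=P(Y_k,\dots,Y_{k+n-1}<h),\qquad r_n=q_n/q_{n-1},\qquad L=k+\sum_{n\ge1}q_n .
\end{align*}
The law of the sequence $X$ conditioned on the event defining $q_n$ is $P_n$, with expectation $\E_n$.

We call the weights a \emph{filtered derivative} if $\sum c_i=0$ and $\sum ic_i\ne0$. The \emph{standard} FD has $k=2w$, with $w$ weights $-1$ followed by $w$ weights $+1$. The noise is \emph{log-concave} if it has a density $f=e^{-V}$ with $V$ convex, possibly infinite. It is \emph{uniformly log-concave} if $V\in C^2(\R)$ and $1/A\le V''\le A$ for some $A$.

Write $p=k-1$, $a_i=-c_{p-i}$ and $a(z)=\sum a_iz^i$, and define
\begin{itemize}
\item the margins $U_j=-Y_{j+p}=\sum_ia_iX_{j+i}$, so that survival at $h=0$ means $U_1,\dots,U_n>0$;
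\item the states $S_j=(X_j,\dots,X_{j+p-1})$, which form a Markov chain also under $P_n$;
\item when $\sum c_i=0$, the polynomial $b(z)=a(z)/(z-1)$ and the variables $Z_j=\sum_ib_iX_{j+i}$. Then $Z_j$ is a linear function of $S_j$, and $U_j=Z_{j+1}-Z_j$.
\end{itemize}
For a filtered derivative, $\beta=b(1)=\sum ic_i$. Changing the signs of both the weights and the noise, we may assume $\beta>0$. By Jensen's formula, $M=|a_p|\prod\max(1,|\zeta|)$, the product being over the zeros $\zeta$ of $a$. The letters $C$ and $c$ without subscripts denote positive constants.

We use three standard facts.
\begin{itemize}
\item[(F1)] Linear images of log-concave vectors are log-concave. A log-concave density $g$ on $\R^D$ with mean $0$ and identity covariance satisfies $g(x)\ge c$ for $|x|\le c$, and $g(x)\le Ce^{-c|x|}$ everywhere. The constants depend only on $D$ \citep[Section 5]{LV07}.
\item[(F2)] Consequently, for log-concave $W$ with density $g$, the variable $\log g(W)+\frac12\log\det\Cov W$ is bounded in probability, uniformly in each dimension. A real log-concave variable that lies in an interval of length $K$ with probability at least $1/2$ has standard deviation at most $CK$. Hence log-concave vectors within $1/4$ in total variation have comparable covariance matrices.
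\item[(F3)] Uniformly log-concave noise conditioned on a convex set has covariance at most $AI$ \citep{BL76}. Applying this to exponential tilts gives $\E e^{\theta\cdot(X-\E X)}\le e^{A|\theta|^2/2}$. So further conditioning on an event of probability $r$ moves the mean vector by at most $\sqrt{2A\log(1/r)}$ in Euclidean norm.
\end{itemize}

For $y\in\R^n$, extended by zeros, let $a\star y=(\sum_ia_iy_{j+i})_{1-p\le j\le n}\in\R^{n+p}$. The maps $y\mapsto a\star y$ and $(x_1,\dots,x_{n+p})\mapsto(U_1,\dots,U_n)$ have the same Gram determinant $D_n$, the Toeplitz determinant of the symbol $|a|^2$.

\begin{lemma}\label{lem:vol}
We have $M^{2n}\le D_n\le M^{2n}(2n)^C$ and $\|y\|_1\le Cn^p\|a\star y\|_1$. If $\sum c_i=0$, then for $u\in\R_+^{n+p}$,
\begin{align}
\vol\{y\in\R^n:u+a\star y>0\}=D_n^{-1/2}e^{\sum u_j}g_n(\bar u). \label{slice}
\end{align}
Here $\bar u$ is the projection of $u$ on the $p$-dimensional orthogonal complement of the range of $y\mapsto a\star y$, and $g_n$ is the density of $\bar u$ when the $u_j$ are independent unit exponentials. This density is log-concave with identity covariance.
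\end{lemma}

\begin{proof}
Reflect the zeros of $a$ into the closed unit disk, keeping $|a|$ unchanged on the circle. The leading coefficient becomes $\pm M$. The matrix of $x\mapsto(U_1,\dots,U_n)$ then factors as $T\,(K\;\,I)$, where $T$ is triangular with diagonal $\pm M$. The $p$ columns of $K$ solve the linear recurrence with these zeros, so their entries are $O(n^p)$. Thus $D_n=M^{2n}\det(I+K^\top K)$, which gives the first claim.

Dividing a polynomial of degree below $n+p$ by one of its factors $z-\zeta$ increases the $\ell^1$ norm by a factor of at most $n+p$. To see this, divide from the top if $|\zeta|\le1$, and from the bottom otherwise. This gives the second claim. Finally, the entries of $a\star y$ add up to zero, so the exponential density is constant on each slice. This gives \eqref{slice}.
\end{proof}

\section{Main results}\label{sec:main}
We begin with \eqref{law} in geometric mean. The error bound is uniform over the noise, and its proof supplies the local information needed for $r_n$. Put $\gamma=1/(k+4)$.

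\begin{theorem}[A distribution-free law]\label{thm:root}
Consider a filtered derivative with $h=0$.
\begin{enumerate}
\item There is a constant $C$, depending only on the weights, such that for all log-concave noise and all $n\ge C$,
\begin{align*}
|\log(n!\,q_n)-n\log\Lambda|\le Cn^{1-\gamma}.
\end{align*}
\item For the standard FD with $k\ge4$, if $f$ is positive, continuous and not log-concave, then $\liminf(n!\,q_n)^{1/n}>\Lambda=k^2/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Shifting and rescaling the noise does not change $q_n$, so in part 1 we assume $\max f=f(0)=1$. Convexity gives $1\ge|x|(1-e^{-V(x)})/V(x)$, and hence $V(x)\ge|x|-1$. Let $x(t)$ be the quantile function and $\ell(t)=f(x(t))$. Then $x'=1/\ell$ and $\ell'(t)=-V'(x(t))$. So $\ell$ is concave, and
\begin{align}
\min(t,1-t)\le\ell(t)\le1,\qquad|\ell'(t)|\le\ell(t)/\min(t,1-t). \label{ell}
\end{align}
Let $N=n+p$ be the number of observations involved.

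\emph{Lower bound.} Put $B=\lceil n^{1/(p+4)}\rceil$, $\epsilon=1/B$ and $t_j=\epsilon+(1-2\epsilon)j/N$. We perturb the sequence $x(t_j)$. Split the indices $1,\dots,N$ into blocks of length $B$ separated by gaps of length $p$, and treat any remainder as a gap. Each margin involves at most one block. If a block starts at $j_0$, then by \eqref{ell} the margins of $(x(t_j))$ that involve it equal
\begin{align*}
\frac{\beta(1-2\epsilon)}{N\ell(t_{j_0})}+O(B^3/N^2).
\end{align*}
On this block, add $\mu y$, where $\mu=\beta(1-3\epsilon)/(N\ell(t_{j_0}))$ and $1+a\star y>0$. At each gap index, add any number in $[0,c\epsilon/N]$. For small $c$ and large $n$, all margins remain positive.

By Lemma~\ref{lem:vol} and (F1), the admissible $y$ have volume at least $(e/M)^BB^{-C}$. They satisfy $\|a\star y\|_1\le2(B+p)$, so $\|y\|_\infty\le CB^{p+1}$. The perturbation is therefore $O(B^{p+2}/N)$, and $|V'|\le2B$ in the region concerned. Thus every density factor in the block is at least $\ell(t_{j_0})(1-C/B)$.

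Each block then contributes at least $(e\Lambda/N)^BB^{-C}$ to $q_n$, and each gap index at least $(e\Lambda/N)B^{-C}$. There are $O(N/B+B)$ blocks and gap indices, so $q_n\ge(e\Lambda/N)^N\exp(-Cn^{1-\gamma})$. The lower bound follows from Stirling's formula.

\emph{Upper bound.} Now put $\epsilon=n^{-1/4}$, $B=\lceil C\sqrt n\rceil$ and $m=n-B+2$. Let $\rho_i=m\ell(i/m)/\beta$ for $0<i<m$ and $\rho_i=0$ otherwise, and let $d_i=\beta(\rho_{i-1}-\rho_i)$. Assume first that
\begin{align}
V\text{ is finite on }\R\quad\text{and}\quad\max|d_i|\le2n^{1/4}. \label{reg}
\end{align}
Then $\ell$ vanishes at $0$ and $1$, and for $1\le i\le m$ the number $d_i$ is the average of $V'(x(t))$ over $[(i-1)/m,i/m]$. Let $\bar\rho_j$ and $\bar d_j$ be the averages of $\rho_i$ and $d_i$ over $j-B<i\le j$. Note that $\bar\rho_j>0$ exactly for $1\le j\le n$. Summation by parts gives
\begin{align*}
\sum_j\bar\rho_jU_j=\sum_j\theta_jx_j,\qquad\theta_j=\beta^{-1}\sum_ib_i\bar d_{j-i}.
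\end{align*}
Since $|\bar d_j-\bar d_{j-1}|\le4n^{1/4}/B$, a large constant in $B$ ensures $|\theta_j-\bar d_j|\le\epsilon/2$.

Let $V^*\ge0$ be the Legendre transform of $V$, and put $\Delta_j(x)=V(x)-\bar d_jx+V^*(\bar d_j)\ge0$. Splitting $V=(1-\epsilon)V+\epsilon V$ and using $V(x)\ge|x|-1$, we obtain
\begin{align*}
\sum_jV(x_j)\ge(1-\epsilon)\sum_j\big(\bar\rho_jU_j+\Delta_j(x_j)-V^*(\bar d_j)\big)+\frac\epsilon2\sum_j|x_j|-\epsilon N .
\end{align*}
Put $J=\int_0^1\log\ell=-\E V(X)$, which is bounded by \eqref{ell}. Jensen's inequality gives
\begin{align*}
\sum_jV^*(\bar d_j)&\le\sum_iV^*(d_i)\le m\,\E[XV'(X)-V(X)]=m(1+J),\\
\sum_{j=1}^n\log\bar\rho_j&\ge\sum_{i=1}^{m-1}\log\rho_i-CB\log n\ge n\log(n/\beta)+nJ-CB\log n .
\end{align*}
The second line uses that $\log\ell$ is concave and nonpositive. With $\lambda_j=(1-\epsilon)\bar\rho_j$, these estimates give
\begin{align}
\prod_{j=1}^Nf(x_j)\le\Big(\frac{e\beta}n\Big)^ne^{Cn^{3/4}}\prod_{j=1}^n\lambda_je^{-\lambda_jU_j}\prod_{j=1}^Ne^{-(1-\epsilon)\Delta_j(x_j)-\epsilon|x_j|/2}. \label{point}
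\end{align}
The set of $x$ with given margins is a $p$-dimensional affine space, and the integral of $e^{-\epsilon\sum|x_j|/2}$ over it is at most $C\epsilon^{-p}$. The Jacobian factor is $D_n^{-1/2}\le M^{-n}$. Integrating over positive margins gives $q_n\le(e\Lambda/n)^ne^{Cn^{3/4}}$.

For general $f$, replace $V$ by $\inf_y\{V(y)+n^{1/4}|x-y|\}$. This increases $f$, keeps its maximum, and raises its mass to at most $1+2n^{-1/4}$. After rescaling, the new density satisfies \eqref{reg}. The loss is at most $(1+2n^{-1/4})^N$, which proves part 1.

\emph{Part 2.} Since $\log f$ is continuous and not concave, there are $x_0$ and $\psi_1,\dots,\psi_w$ with $\sum\psi_i=0$ and $\prod f(x_0+\psi_i)>f(x_0)^w$. Let $\chi$ be a smooth approximation to the indicator of a short interval around $x_0$, and put $g(x)=\prod_if(x+\chi(x)\psi_i)^{1/w}$. We can arrange that $I=\int g>1$.

Repeat the construction of the lower bound with the quantile function $x(t)$ of $g/I$, now with $\epsilon$ fixed and $B$ a fixed multiple of $w$. In addition, add $\chi(x(t_j))\psi_{j\bmod w}$ to the $j$th observation. Here $a(z)=(z^w-1)^2/(z-1)$ has double zeros at the $w$th roots of unity other than $1$, so the addition changes each margin by $o(1/N)$. The density factors in a block now have geometric mean $g(x(t_{j_0}))+o(1)$, and $g(x(t))x'(t)=I$. Letting $n\to\infty$, then $B\to\infty$, and then $\epsilon\to0$ gives $\liminf(n!\,q_n)^{1/n}\ge I\Lambda$.
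\end{proof}

\subsection{Previous work on survival probabilities}
The bounds of \cite{Lai74} and \cite{BH90} on the ARL require nonnegative weights. For signed weights, $q_n$ has been studied as a persistence probability. \cite{MD01} treat span two, including the formula $q_n=1/(n+1)!$. \cite{AW26} obtain precise asymptotics for span two with uniform or Laplace noise.

For general span and $h=0$, \cite{AMZ21} show that $\lim q_n^{1/n}$ exists and, when positive, is the leading eigenvalue of a transfer operator. For continuous noise taking both signs, they show that it vanishes exactly when $\sum c_i=0$. In that case, for Gaussian noise, \cite{KK16} give a lower bound $e^{-Cn\log n}$, and \cite{FFN21} determine $\log q_n$ up to a constant factor.

Logarithmic estimates, including Theorem~\ref{thm:root}, do not determine $r_n$. There is also a specific obstruction. Zeros of $b$ on the unit circle let the observations carry oscillations that the margins do not see. One more observation shifts the phase of these oscillations, and so could make $nr_n$ oscillate. We rule this out by showing that the middle of a long run forgets both of its ends.

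\subsection{Convergence analysis of $\{nr_n\}$}
\begin{theorem}[Ratio limit]\label{thm:ratio}
For every filtered derivative with $h=0$ and uniformly log-concave noise, $nr_n\to\Lambda$.
\end{theorem}

The proof uses four lemmas. The first is a general mixing inequality. Its second step is a weak Poincar\'e inequality, in the sense of \cite{RW01}, for a two-block Gibbs sampler. Related bounds for Gibbs samplers are due to \cite{NS22} and \cite{ALZ24}.

\begin{lemma}[Mixing of log-concave chains]\label{lem:mix}
Let $W_0,\dots,W_J$ be a Markov chain in $\R^p$ with a log-concave joint density. Suppose that the covariance matrix of the whole chain is at most $AI$, and that the covariance matrix of the pair $(W_i,W_{i+1})$ is at least $\sigma_i^2I$. Then for every $g:\R^p\to[0,1]$,
\begin{align*}
\Var\E[g(W_J)\mid W_0]\le C\exp\Big\{-c\Big(\sum_i\sigma_i\Big)^{1/5}\Big\},
\end{align*}
where $C$ and $c$ depend only on $p$ and $A$.
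\end{lemma}

\begin{proof}
\emph{Step 1: if $\sum\sigma_i\ge1$, the canonical correlations of $W_0$ and $W_J$ are at most $1-c$.}
Let $\xi$ be an affine function of $W_J$ with mean $0$ and variance $1$, and put $\epsilon^2=\E\Var(\xi\mid W_0)$. It suffices to show that $\epsilon\ge c$, so suppose $\epsilon$ is small. The variables $\mu_i(W_i)=\E[\xi\mid W_i]$ form a martingale. The $L^2$ norms $\eta_i$ of its increments satisfy $\sum\eta_i^2=\epsilon^2$. Put $\phi_i=\Cov(W_i,\xi)$. We claim that
\begin{align}
\sigma_i\le C\eta_i|\phi_i|. \label{claim}
\end{align}

Fix $i<J$ with $\sigma_i>0$. Use affine coordinates in which $W_i$ has mean $0$ and identity covariance, and let $\tilde\phi$ be the image of the vector $\phi_i$. The linear regression of $\xi$ on $W_i$ is $\tilde\phi\cdot W_i$. Apply (F1) to $W_i$ together with the normalized regression residual. It shows that the residual variance is at most $C\,\E\Var(\xi\mid W_i)\le C\epsilon^2$. Hence
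\begin{align}
\|\mu_i(W_i)-\tilde\phi\cdot W_i\|_2\le C\epsilon,\qquad1/2\le|\tilde\phi|\le1. \label{lin}
\end{align}
Put $\kappa=\sigma_i/|\phi_i|$. Since $|\tilde\phi|\le|\phi_i|/\sigma_i$, we have $\kappa\le2$.

By (F1), the density of $(W_i,W_{i+1})$ is at least $c/\vol\mathcal E$ on a small multiple $\mathcal E$ of its covariance ellipsoid. So $\mu_i(w)-\mu_{i+1}(w')$ has mean square at most $C\eta_i^2$ on $\mathcal E$. For $0\le t\le c\kappa$, the covariance assumption shows that translation by $(t\tilde\phi,0)$ maps the concentric ellipsoid $\frac12\mathcal E$ into $\mathcal E$. Comparing $\mu_i(w)$ and $\mu_i(w+t\tilde\phi)$ with the same value $\mu_{i+1}(w')$, and projecting to the first coordinate, we get
\begin{align*}
\|\mu_i(\cdot+t\tilde\phi)-\mu_i\|_{L^2(\mathcal B)}\le C\eta_i
\end{align*}
on a ball $\mathcal B$ of fixed radius about $0$. A translation by a small fixed multiple of $\tilde\phi$ consists of at most $C/\kappa$ such steps. It therefore changes $\mu_i$ by at most $C\eta_i/\kappa$ in $L^2(\frac12\mathcal B)$. By \eqref{lin} and (F1), it changes $\mu_i$ by at least $c-C\epsilon$. This proves \eqref{claim}.

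The upper bound on the covariance gives $\sum|\phi_i|^2\le A$. Summing \eqref{claim} and using the Cauchy--Schwarz inequality, we obtain $1\le C\epsilon\sqrt A$.

\emph{Step 2: let $(W,W')$ be log-concave with canonical correlations at most $1-c$. If $g$ and $g'$ take values in $[0,1]$ and $\Delta=\E(g(W)-g'(W'))^2$, then}
\begin{align}
\Var g(W)\le C\Delta\log^4(e/\Delta). \label{wp}
\end{align}
We may assume $0<\Delta\le1/2$. Standardize $W$ and $W'$ separately. By (F1), their joint density $\pi$ is at least $c$ on a centered cube $Q$ of fixed size, and $\pi(x)\le Ce^{-c|x|}$. Let $\Xi$ have density $\pi$, and given $\Xi$ let $\Xi_t$ be uniform on the cube $Q_t(\Xi)=(1-t)\Xi+tQ$.

Log-concavity gives $\pi(y)\ge\pi(x)^{1-t}c^t$ for $y\in Q_t(x)$. For $t\le1/2$ it follows that $\Xi_t$ has density at most $(1+Ct)\pi$. For $t\ge1/2$ it follows that $\pi(y)\ge c\,\pi(x)^{1/2}$, so the density of $\Xi_t$ is at most $C\pi\int\pi^{1/2}\le C\pi$.

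Let $g_t(x)$ and $v_t(x)$ be the mean and variance of $g(w)$ under the uniform law on $Q_t(x)$. Under this law $w$ and $w'$ are independent, so $v_t(x)$ is at most the average of $(g-g')^2$ on the cube. Hence $\E v_t(\Xi)\le C\Delta$ for all $t$.

If $|x|\le K$ and $(1-c/K)t\le t'\le t$, the cubes $Q_t(x)$ and $Q_{t'}(x)$ share a fixed proportion of their volumes. Then $|g_t(x)-g_{t'}(x)|\le C(v_t(x)^{1/2}+v_{t'}(x)^{1/2})$. We can pass from $t=1$ to $t=\Delta$ in $CK\log(e/\Delta)$ such steps. As $g_1$ is constant,
\begin{align*}
\E(g(\Xi_\Delta)-g_1)^2\le CK^2\Delta\log^2(e/\Delta)+Ce^{-cK}.
\end{align*}
The laws of $\Xi_\Delta$ and $\Xi$ are within $C\Delta$ in total variation. Taking $K=C\log(e/\Delta)$ proves \eqref{wp}.

\emph{Step 3.} Since $\sigma_i\le\sqrt A$, the chain contains at least $c\sum\sigma_i-1$ consecutive stretches to which Step 1 applies. Starting from $g(W_J)$, take conditional expectations at their successive left endpoints. Let $v_l$ be the variance after $l$ stretches. Inequality \eqref{wp} applies with $\Delta=v_l-v_{l+1}$, and gives $v_l-v_{l+1}\ge cv_l/\log^4(e/v_l)$. So $\log^5(e/v_l)$ increases by at least $c$ at each step, which proves the lemma.
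\end{proof}

For the rest of this section the noise is uniformly log-concave, with $\max f=f(0)=1$. Constants may now depend on $f$.

\begin{lemma}[One more step]\label{lem:step}
For any weights and threshold, and $n\ge2$, the means $m_i=\E_nX_i$ satisfy
\begin{align}
\sum_{i\in\mathbb Z}(m_{i+1}-m_i)^2\le8A\log(1/r_n). \label{grad}
\end{align}
Moreover, $\log(1/r_{n+1})\le C(1+\log(1/r_n))$.
\end{lemma}

\begin{proof}
The law $P_n$ arises from $P_{n-1}$ by conditioning on an event of probability $r_n$. It arises in the same way from the shift of $P_{n-1}$ by one index. So by (F3), the vector $m$ and its shift are both within $\sqrt{2A\log(1/r_n)}$ of the shifted mean vector of $P_{n-1}$. This gives \eqref{grad}.

We have $m_i=\E X_1$ outside $1\le i\le n+p$. Together with \eqref{grad} and (F3), this gives
\begin{align}
\E_n|S_1|+\E_n|S_{n+1}|\le C\big(1+\sqrt{\log(1/r_n)}\big). \label{ends}
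\end{align}
The next observation is independent of $S_{n+1}$, and $f(x)\ge e^{-Ax^2/2}$. The last claim follows.
\end{proof}

Now consider a filtered derivative with $h=0$. Put $\tau=n^{-\gamma/2}$ and $\lambda(j)=n\ell(j/n)/\beta$. Call a law \emph{admissible} if it is $P_n$, or is $P_n$ conditioned on one event $\{U_0>t\}$ or $\{U_{n+1}>t\}$ of probability at least $\exp(-\log^2n)$. Admissible laws are log-concave and Markov, and (F3) applies to them.

\begin{lemma}[Local structure]\label{lem:local}
Fix $\nu$. Under an admissible law, all but $O(n^{1-3\gamma/4})$ indices $j\in[\tau n,(1-\tau)n]$ have the following properties, uniformly as $n\to\infty$.
\begin{enumerate}
\item The margins $U_i$, $|i-j|\le\nu$, are within $o(1)$ in total variation of independent exponentials of rate $\lambda(j)$.
\item $\E(X_i-x(j/n))^2=o(1)$ for $|i-j|\le\nu$.
\item Any $2p$ of the variables $X_i$, $|i-j|\le\nu$, have covariance matrix at least $c\lambda(j)^{-2}I$, with $c$ independent of $\nu$.
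\end{enumerate}
\end{lemma}

\begin{proof}
H\"older's inequality gives $|d_i|\le n^{1/5}\|V'(X)\|_5$, so \eqref{reg} holds for large $n$. Divide \eqref{point} by the lower bound for $q_n$. Integrating over the fibers shows that $(U_1,\dots,U_n)$ has density at most $\exp(Cn^{1-\gamma})$ with respect to independent exponentials of rates $\lambda_j$. It also shows that $\E\exp\{(1-\epsilon)\sum\Delta_j(X_j)\}\le\exp(Cn^{1-\gamma})$.

Define $x_j^*$ by $V'(x_j^*)=\bar d_j$. Then $\Delta_j(x)\ge(x-x_j^*)^2/(2A)$, so $\sum\E(X_j-x_j^*)^2\le Cn^{1-\gamma}$. Relative entropy with respect to a product measure is superadditive. Hence, outside the stated number of indices $j$, both the relative entropy and the sum of squares over $|i-j|\le\nu+p$ are at most $n^{-\gamma/4}$. By \eqref{ell}, $\lambda_i/\lambda(j)\to1$ and $x_i^*-x(j/n)\to0$ uniformly in this range. Together with Pinsker's inequality, this proves parts 1 and 2.

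Fix $i$ with $|i-j|\le\nu$. With probability at least $1/2$, all margins involving $X_i$ exceed $c/\lambda(j)$, and $|X_i|\le C\log n$. On this event $X_i$ can move by $c/\lambda(j)$ without violating a constraint. Since $\lambda(j)\ge c\tau n$, the value of $\log f$ changes by $o(1)$ over this interval.

A log-concave density whose logarithm varies by at most $1$ over an interval of length $s$ is bounded by $e/s$, and so has variance at least $cs^2$. Therefore $\E\Var(X_i\mid\text{all other }X_l)\ge c\lambda(j)^{-2}$. Part 3 follows, because $\Var(\sum v_iX_i)\ge\max_iv_i^2\,\E\Var(X_i\mid\text{all other }X_l)$.
\end{proof}

\begin{lemma}[The middle forgets the ends]\label{lem:forget}
Suppose that $r_{n+1}\ge\exp(-\log^2n)$ and $n/4\le j\le3n/4$. Under $P_{n+1}$, both $S_j$ and $S_{j+1}$ are within $o(1)$ in total variation of the law of $S_j$ under $P_n$.
\end{lemma}

\begin{proof}
Take an admissible law and consider the chain $W_i=S_{j+ip}$, continued up to index $(1-\tau)n$. By Lemma~\ref{lem:local}, we may take $\sigma_i=c/\lambda(j+ip)$ at the nonexceptional indices and $\sigma_i=0$ elsewhere. Thus
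\begin{align*}
\sum_i\sigma_i\ge c\int_{3/4}^{1-\tau}\frac{dt}{\ell(t)}-\frac{Cn^{1-3\gamma/4}}{\tau n}=c\,\big(x(1-\tau)-x(3/4)\big)-o(1)\ge c\sqrt{\log n}.
\end{align*}
The last step uses $f(x)\ge e^{-Ax^2/2}$. By Lemma~\ref{lem:mix} and the Markov property, the conditional probability given $S_j$ of any event $\{U_{n+1}>t\}$ has variance at most $C\exp(-c\log^{1/10}n)$. Conditioning on such an event, if its probability is at least $1/2$, therefore changes the law of $S_j$ by at most $C\exp(-c\log^{1/10}n)$ in total variation.

We pass from $P_n$ to $P_{n+1}$ by raising $t$ from $-\infty$ to $0$ in at most $1+\log_2(1/r_{n+1})$ such steps. All the intermediate laws are admissible. The total change is at most $C(\log n)^2\exp(-c\log^{1/10}n)=o(1)$. The same argument with the chain running to the left, and with $U_0$ in place of $U_{n+1}$, proves the claim for $S_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
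Let $\mathcal N=\{n:r_n\ge n^{-2}\}$. This set is infinite by Theorem~\ref{thm:root}. We show that
\begin{align}
\kappa:=\log(nr_{n+1}/\Lambda)\to0\quad\text{as }n\to\infty\text{ in }\mathcal N. \label{goal}
\end{align}
It then follows that $n+1\in\mathcal N$ for all large $n\in\mathcal N$. So $\mathcal N$ contains all large integers, and the theorem is proved.

Fix a large integer $\nu$ and let $n\to\infty$ in $\mathcal N$. Below, $O_P(1)$ means bounded in probability, with bounds that do not depend on $\nu$ once $n$ is large. The same convention applies to $C$ and $O(\cdot)$.

We work under $P_{n+\nu+p}$. Choose $j\in[n/3,2n/3]$ for which Lemma~\ref{lem:local} holds with $\nu+2p$ in place of $\nu$. Write $\ell=\ell(j/n)$ and $\lambda=n\ell/\beta$, so that $\lambda$ is of order $n$.

Under the unconditioned law, let $\Phi_i$ be the density of $S_{j+i}$ restricted to the event $U_1,\dots,U_{j+i-1}>0$. Put $\Psi_i(s)=P(U_1,\dots,U_{n-j+1+i}>0\mid S_1=s)$. These functions are log-concave, and $\Phi_i\Psi_{i'}/q_{n+i+i'}$ is the density of $S_{j+i}$ under $P_{n+i+i'}$.

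By Lemma~\ref{lem:step}, Lemma~\ref{lem:forget} applies to each of the steps from $n$ to $n+\nu+p$. So for $i+i'\le\nu+p$ these densities are within $o(1)$ in $L^1$ of $\pi=\Phi_0\Psi_0/q_n$. Hence $\Phi_i/\Phi_0$ and $\Psi_i/\Psi_0$ are both asymptotic to $q_{n+i}/q_n$ in $\pi$-probability, and $q_{n+i+i'}q_n\sim q_{n+i}q_{n+i'}$. In particular, $q_{n+i}/q_n\sim r_{n+1}^i$.

Fix $0\le i<p$. Put $S=S_{j+i}$ and $S'=S_{j+i+\nu}$, and let $Z,Z'$ be the corresponding values of $Z_{j+i},Z_{j+i+\nu}$. Let $T(s,s')$ be the unconditioned density of moving from $s$ to $s'$ in $\nu$ steps with positive margins. The conditional density of $S'$ given $S$ is
\begin{align}
g(S'\mid S)=T(S,S')\frac{\Psi_{p-i}(S')}{\Psi_{\nu+p-i}(S)}=(1+o_P(1))\,r_{n+1}^{-\nu}\,T(S,S')\frac{\Psi_0(S')}{\Psi_0(S)}. \label{cond}
\end{align}
We estimate $T$, $\Psi_0$ and $g$ in turn.

(a) \emph{The kernel.} Let $u$ be the vector of the $\nu$ observed margins between $S$ and $S'$, so that $\sum u_l=Z'-Z$. The other paths with these endpoints arise by adding $y\in\R^{\nu-p}$ with $u+a\star y>0$. By Lemma~\ref{lem:vol}, all such $y$ are $o_P(1)$. So the product of the $\nu$ density factors is $\ell^\nu(1+o_P(1))$ on all these paths. Apply \eqref{slice} to $\lambda u$, and use (F2) and Lemma~\ref{lem:local}. Since $\ell/(\lambda M)=\Lambda/n$, we obtain
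\begin{align*}
\log T(S,S')=\nu\log(\Lambda/n)+p\log n+\lambda(Z'-Z)+O(\log\nu)+O_P(1).
\end{align*}
Here and below, the terms $O(\log\nu)$ are deterministic.

(b) \emph{The future.} Let $s_0$ be the mean of $\pi$. Let the linear forms $\alpha$ and $\alpha'$ be supergradients of $\log\Psi_0$ and $\log\Phi_0$ at $s_0$. By concavity,
\begin{align*}
0\ge\log\frac{\Psi_0(s)}{\Psi_0(s_0)}-\alpha(s-s_0)\ge\log\frac{\pi(s)}{\pi(s_0)}-(\alpha+\alpha')(s-s_0).
\end{align*}
The form $\alpha+\alpha'$ is a supergradient of $\log\pi$ at its mean, so by (F1) it is bounded in standardized coordinates. With (F2), the right side is therefore $O_P(1)$ under $\pi$. Both $S$ and $S'$ have laws close to $\pi$, so
\begin{align*}
\log\big(\Psi_0(S')/\Psi_0(S)\big)=\alpha(S'-S)+O_P(1).
\end{align*}

(c) \emph{The conditional density.} Let $R$ be the residual covariance in the linear regression of $S'$ on $S$. By (F2), $\log g(S'\mid S)=-\frac12\log\det R+O_P(1)$. Lemma~\ref{lem:local} gives $R\ge cn^{-2}I$.

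For an upper bound, write $S_{l+1}=\Gamma S_l+vU_l$, where $\Gamma$ is the companion matrix of $a$ and $v$ is a fixed vector. Let $\Pi$ be the spectral projection of $\Gamma$ for the eigenvalues of modulus above $1$. Write $\sd(W)=(\operatorname{tr}\Cov W)^{1/2}$. Each margin in our window has $\sd\le C/n$ by (F2). Running the recursion backward gives
\begin{align*}
\sd(\Pi S)\le\|\Gamma^{-\nu}\Pi\|\,\sd(\Pi S')+C/n .
\end{align*}
Also $\sd(\Pi S')\le C\sd(\Pi S)$ by (F2), because the two laws are close. For large $\nu$ it follows that $\sd(\Pi S')\le C/n$. Running the recursion forward gives $\sd((I-\Pi)(S'-\Gamma^\nu S))\le C\nu^p/n$. Hence $R\le C\nu^{2p}n^{-2}I$, and
\begin{align*}
\log g(S'\mid S)=p\log n+O(\log\nu)+O_P(1).
\end{align*}

Define the linear form $\omega$ by $\omega(S_l)=\alpha(S_l)+\lambda Z_l=\sum_{t<p}\omega_tX_{l+t}$. It does not depend on $i$. Substituting (a), (b) and (c) in \eqref{cond} gives
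\begin{align}
\omega(S_{j+i+\nu})-\omega(S_{j+i})=\nu\kappa+O(\log\nu)+O_P(1),\qquad0\le i<p. \label{omega}
\end{align}
By (F2) the left side has variance at most $C$. Part 3 of Lemma~\ref{lem:local} then shows that $|\omega_t|\le Cn$.

Multiply \eqref{omega} by $b_i$ and sum over $i$. The left side becomes
\begin{align*}
\sum_t\omega_t(Z_{j+t+\nu}-Z_{j+t})=\bar\omega\,(U_j+\dots+U_{j+\nu-1})+O_P(1),\qquad\bar\omega=\sum_t\omega_t .
\end{align*}
Therefore
\begin{align*}
\bar\omega\,(U_j+\dots+U_{j+\nu-1})=\beta\nu\kappa+O(\log\nu)+O_P(1).
\end{align*}
The variable $\lambda(U_j+\dots+U_{j+\nu-1})$ is asymptotically gamma distributed with shape $\nu$, so it fluctuates on the scale $\sqrt\nu$. The right side fluctuates by $O_P(1)$. This forces $|\bar\omega|\le C\lambda/\sqrt\nu$, and so the left side is at most of order $\sqrt\nu$. Thus $\limsup|\kappa|\le C/\sqrt\nu$. Letting $\nu\to\infty$ proves \eqref{goal}.
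\end{proof}

\section{Convergence of $\{r_n\}$ for Moving Sums}\label{sec:conv}
We now allow arbitrary weights and thresholds. Part 1 below uses the transfer operator of \cite{AMZ21}. The additional observation is that convexity leaves only one recurrent class and excludes periodicity.

\begin{theorem}[Convergence]\label{thm:conv}
\leavevmode
\begin{enumerate}
\item Suppose that the noise has a density that is positive on an open interval $I$ and zero elsewhere, and that $x_0\sum c_i<h$ for some $x_0\in I$. Then $q_n=Kr^n(1+O(\theta^n))$ for some $K,r>0$ and $\theta<1$.
\item If the noise is uniformly log-concave, $\sum c_i=0$ and $h\le0$, then $r_n\to0$.
\end{enumerate}
In particular, for Gaussian noise $r_n$ converges for all weights and thresholds.
\end{theorem}

\begin{proof}
\emph{Part 1.} On $L^2$ of the law of $S_1$, put $(Tg)(s)=\E[g(S_2)\mathbf1\{Y_k<h\}\mid S_1=s]$. Then $q_n=\langle1,T^n1\rangle$. The operator $T^p$ has a bounded kernel, so it is Hilbert--Schmidt.

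Call a finite sequence in $I$ a path if all its moving sums are below $h$. Let $O_+$ be the set of states that can be reached from $(x_0,\dots,x_0)$ by a path, and $O_-$ the set of states from which it can be reached. Both sets are open. The operator $T$ is block triangular for the partition into $O_+^c$, $O=O_+\cap O_-$ and $O_+\setminus O_-$.

Every state on a closed path lies in $O$. Indeed, extend the path to a periodic sequence $(y_j)$. The sequence $x_0+t_j(y_j-x_0)$ is again a path if $t_j$ moves slowly enough between $0$ and $1$. So for the two outer blocks, all high powers have trace zero. By Lidskii's theorem, these blocks have no nonzero eigenvalue.

Any two states in $O$ are joined by paths of every large length, since a path may wait at $x_0$. Paths form an open set, so all powers of the middle block are irreducible. Its spectral radius $r$ is positive, because a neighborhood of $x_0$ produces only paths. For a positive operator with a compact power, these properties imply that $r$ is an algebraically simple eigenvalue and that the rest of the spectrum lies in a smaller disk \citep[Section V.5]{Sch74}. The same then holds for $T$. The limit of $r^{-n}T^n$ is a nonzero positive operator, so $K>0$.

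\emph{Part 2.} Normalize $f$ as in Section~\ref{sec:main}. If $h<0$, then $Z_{n+1}-Z_1>n|h|$ under $P_n$, and \eqref{ends} gives $r_n\le Ce^{-cn^2}$.

Let $h=0$, and write $a(z)=(1-z)^d\tilde b(z)$ with $d\ge1$. After a change of signs we may assume $\tilde b(1)>0$. Suppose that $r_n$ stays bounded away from $0$ along a subsequence. Put $m_i=\E_nX_i$, $g_i=\E_nV'(X_i)$ and $u_l=\E_nU_l$. For $1\le l\le n$, let $v_l$ be the density of $U_l$ at $0+$ under $P_n$, and put $v_l=0$ otherwise. Integration by parts gives $g_i=\sum_la_{i-l}v_l$, that is,
\begin{align}
\sum_{i\ge1}g_iz^i=a(z)\sum_{l\ge1}v_lz^l. \label{ibp}
\end{align}

Let $p<i\le n$. Given all the other observations, $X_i$ is confined to an interval of length $s\le C\sum_{l=i-p}^iU_l$. If $s\le1$, its conditional density at one of the two endpoints is at least $e^{-A/2}/s$. The expected sum of the two endpoint densities is $\sum_l|a_{i-l}|v_l$. By Markov's inequality,
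\begin{align}
\sum_{l=i-p}^iv_l\cdot\sum_{l=i-p}^iu_l\ge c\qquad\text{whenever }\sum_{l=i-p}^iu_l\le c. \label{wall}
\end{align}

By \eqref{grad} and (F3), $|m_i|\le C\sqrt i$ and $|g_i-V'(m_i)|\le C$ for $i\ge1$. Pass to a further subsequence along which every $m_i$ and $g_i$ converges. Then every $u_l$ converges, and so does every $v_l$, since $a_0\ne0$. Keep the same notation for the limits. By \eqref{grad}, $m_{i+1}-m_i\to0$, and hence $u_l\to0$. For $z<1$ close to $1$, Fatou's lemma and \eqref{ibp} give
\begin{align}
0\le a(z)\sum v_lz^l\le\sum g_iz^i. \label{fatou}
\end{align}

Put $y_j=\sum_i\tilde b_im_{j+i}=\tilde b(1)m_j+o(1)$, and write $(\nabla y)_j=y_j-y_{j+1}$. Then $\nabla^dy=u\ge0$, and $\nabla y,\dots,\nabla^dy$ all tend to zero. Summing these differences successively shows that $y$ is decreasing, with
\begin{align*}
y_1-\lim y_j=\sum_{j\ge1}\binom{j+d-2}{d-1}u_j .
\end{align*}
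If $y_j\to-\infty$, then $g_j\to-\infty$, which contradicts \eqref{fatou}. So $y$ and $g$ are bounded, and $\sum j^{d-1}u_j<\infty$.

Taking $z=1-1/J$ in \eqref{fatou} now gives $\sum_{l\le2J}v_l\le CJ^{d+1}$. By \eqref{wall} and the Cauchy--Schwarz inequality, $\sum_{J-p<l\le2J}u_l\ge cJ^{1-d}$ for all large $J$. This contradicts $\sum j^{d-1}u_j<\infty$.
\end{proof}

Some assumption on the noise is necessary, even for the standard FD.

\begin{theorem}[A counterexample]\label{thm:counter}
Let $Y_m=X_{m-3}+X_{m-2}-X_{m-1}-X_m$ and $h=3/2$. Let the noise take the values $0,1,10$ with probabilities $5/19,5/19,9/19$. Then $r_n$ does not converge. The same holds if each atom is spread smoothly over a distance of at most $1/10$.
\end{theorem}

\begin{proof}
Write $\mathsf B$ for the value $10$ and $\mathsf A$ for the other two values. A window passes if and only if its first half contains no more letters $\mathsf B$ than its second half, and it is not $1,1,0,0$. Spreading the atoms does not change this rule. The allowed transitions between words of length three are
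\begin{gather*}
\mathsf{BAA}\to\mathsf{AAB},\quad\mathsf{AAA}\to\mathsf{AAA},\mathsf{AAB},\quad\mathsf{AAB}\to\mathsf{ABA},\mathsf{ABB},\quad\mathsf{ABA}\to\mathsf{BAB},\\
\mathsf{BAB}\to\mathsf{ABA},\mathsf{ABB},\quad\mathsf{ABB}\to\mathsf{BBA},\mathsf{BBB},\quad\mathsf{BBB}\to\mathsf{BBB}.
\end{gather*}
Give $\mathsf A$ the weight $x=10z/19$ and $\mathsf B$ the weight $y=9z/19$. Runs of $\mathsf A$ must avoid the pattern $1,1,0,0$, so their generating function is $W=(1-x+x^4/16)^{-1}$.

A surviving word that contains $\mathsf{BABA}$ has a unique form $u(\mathsf{BA})^mv$ with $m\ge2$. Here $u$ is $\mathsf{BAA}$ or a possibly empty run of $\mathsf A$, and $v$ is $\mathsf{BBA}$ or a possibly empty run of $\mathsf B$. These words contribute
\begin{align*}
\big(W+x^2y\big)\,\frac{(xy)^2}{1-xy}\,\Big(\frac1{1-y}+xy^2\Big)
\end{align*}
to $\sum q_nz^{n+3}$. The other words contribute a polynomial in $x$, $y$, $W$ and $1/(1-y)$.

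At $xy=1$ we have $x=\pm\sqrt{10}/3$ and $y=\pm3/\sqrt{10}$. The series $W$ and $1/(1-y)$ converge on a larger disk, because $|y|<1$ and $1-x+x^4/16>0$ on $[0,\sqrt{10}/3]$. The two outer factors are about $44.4$ and $20.4$ at the positive pole, and about $-0.585$ and $-0.436$ at the negative pole. Hence
\begin{align*}
q_n=(\sqrt{90}/19)^n\big(K_++(-1)^nK_-+o(1)\big)
\end{align*}
with $0<|K_-|<K_+$. So $r_n$ has two distinct limit points.
\end{proof}

\section{Approximation of ARL}\label{sec:arl}
The series approximation of order $n$ is $L_n=k+\sum_{i<n}q_i+q_n/(1-r_n)$. Its error is
\begin{align*}
L_n-L=q_n\Big(\frac{r_n}{1-r_n}-r_{n+1}-r_{n+1}r_{n+2}-\cdots\Big).
\end{align*}
For uniformly log-concave noise we have $q_n\le q_1^{\lfloor n/k\rfloor}$ with $q_1<1$. Together with Theorem~\ref{thm:conv}, this shows that the hypotheses of the error bound of \citet[Theorem 2]{KMV09} always hold.

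In the situation of part 1 of Theorem~\ref{thm:conv}, the error is $O((r\theta)^n)$. For a filtered derivative at zero threshold, Theorem~\ref{thm:ratio} shows that it is $o(q_{n+1})$, whereas truncating the sum after $q_n$ leaves an error asymptotic to $q_{n+1}$.

The constant $\Lambda$ is easy to evaluate. It is $k-1$ for the weights $(1,0,\dots,0,-1)$, $5$ for the least squares slope $(2,1,0,-1,-2)$, and $8$ for $(1,2,0,-2,-1)$. For the standard FD, $r_n\sim k^2/(4n)$. This identifies the downward drift in Figure 1(c) of \cite{KMV09}.

\section{Conclusion}\label{sec:conc}
The conditional survival probabilities of every moving sum converge under Gaussian noise, and they need not converge under general noise. For every filtered derivative at zero threshold they are asymptotic to $\Lambda/n$, with the same constant for all uniformly log-concave noise.

Three questions remain. For other log-concave noise, such as the uniform, we have proved \eqref{law} only in geometric mean. When $h=0$ and $\sum c_i=\sum ic_i=0$, we have shown that $r_n\to0$ but have not found the rate. Finally, we have not settled the two further conjectures of \cite{KMV09}, on the dependence of the limit on the span and of the speed of convergence on the threshold.

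\end{document}
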